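# A Short Proof of the Generalization Bound for Multiply Robust Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilkins-Reeves et al. (2024) bound the test risk of a two-stage estimator for local distribution shifts. Their proof imports a finite-sample theorem for self-concordant M-estimators and a Rademacher bound for kernel classes. We give a short proof that imports neither, and whose only concentration tool is McDiarmid's inequality. One application of Cauchy–Schwarz reduces the first stage to averages of Lipschitz functions of linear forms. The second stage already has that form, so one lemma handles both. We obtain the original bound with the original form of the radius, with one error term fewer and with no condition on the sample size. The constant in the radius depends only on the constants in the regularity conditions, and an example shows that it cannot be an absolute number.

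## 1 Introduction

When a population is divided into segments, the shift between training and test data may differ from one segment to the next. The multiply robust estimator of Wilkins-Reeves et al. (2024) treats each segment in two stages. It fits a linear combination of base models, and then minimizes an importance-weighted risk in a ball around that combination. The main result of that paper, Theorem 5.3, bounds the test risk of the outcome.

The hard step is to show that the first stage is accurate enough for the ball to contain the target predictor. The original proof delegates this to Ostrovskii and Bach (2021). Their argument combines spectral concentration of the empirical Hessian, a deviation bound for the gradient, a bound on the largest design vector, and self-concordant localization. The second stage then needs a separate Rademacher analysis. We show that the argument for the second stage also suffices for the first.

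This paper contributes three things.

- **A direct analysis of the first stage.** We measure curvature by first absolute moments. This avoids random matrices, covering arguments, maxima over the sample and preliminary localization. It also allows the optimum to lie on the boundary of the parameter set.
- **A fixed ball for the second stage.** We center the analysis at the target predictor rather than at the random first-stage fit. This removes a term from the bound and justifies using the same sample in both stages.
- **An explicit constant in the radius.** We show that its dependence on the size of the gradient noise is necessary.

Section 2 discusses earlier work. Sections 3 and 4 recall the setting and the estimator, Section 5 states the theorem, and Section 6 concludes. Appendix A contains the whole proof. Appendix B gives the example, which the proof does not use.

## 2 Related Work

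The relevant literature concerns either two-stage shift correction or the accuracy of M-estimators.

**Two-stage shift correction.** Reddi et al. (2015) shrink a weighted estimator toward an unweighted one, and Wilkins-Reeves et al. (2024) adapt their analysis. From these papers we take the plan of making the target feasible and the treatment of the estimated weights. We know of no other proof of the multiply robust bound. Lee and Ma (2025) give finite-sample bounds for a different doubly robust estimator.

**Finite-sample M-estimation.** Bach (2010) introduced the form of self-concordance used here. In the notation of Section 5, Ostrovskii and Bach (2021) need a sample of order $\rho M M_{\rm eff}$, up to logarithms and distribution constants. They reach a nearly linear order by assuming sub-Gaussianity throughout a neighborhood of the optimum. Chinot et al. (2020) treat Lipschitz losses under a local Bernstein condition, and Chardon et al. (2024) give sharp results for logistic regression.

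Several of our ingredients are known, although we prove them. The scalar inequality (13) appears in Faury et al. (2020, Lemma 9). Obtaining lower bounds from $L^1$–$L^2$ equivalence and contraction follows the small-ball method of Koltchinskii and Mendelson (2015). Lemma A.1 assembles classical arguments:

- symmetrization and contraction (Ledoux and Talagrand, 1991; Meir and Zhang, 2003);
- the kernel trace bound (Bartlett and Mendelson, 2002);
- concentration of a deviation minus its empirical penalty (Bartlett et al., 2002).

What we add is the reduction of both stages to this lemma, through (14) and the change of center.

## 3 Problem Formulation

**One segment.** The theorem concerns a single segment, so we omit the segment index. The observations $O_i=(X_i,Y_i)$, $i\le n$, are independent with law $P$. The test law $Q$ has density $w=dQ/dP$. We write $Pg$ for the mean of $g$ and $P_ng$ for its sample average. The weight estimate $\widehat w$ may depend on the data in any way, and $\|\widehat w-w\|_1=\sum_i|\widehat w(O_i)-w(O_i)|$.

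**Loss and risks.** The loss $\ell(y,\varrho)$ is convex and three times differentiable in $\varrho\in\mathbb R$, and primes denote derivatives in $\varrho$. Put $\ell_f(x,y)=\ell(y,f(x))$. The training and test risks are $R_P[f]=P\ell_f$ and $R_Q[f]=P(w\ell_f)$.

**Predictors.** Let $\mathcal F$ be a reproducing kernel Hilbert space with kernel $k$ and Gram matrix $\mathbf K=(k(X_i,X_j))_{i,j}$. Predictions take values in an interval $I$, and $\mathcal F_I$ denotes the $I$-valued members of $\mathcal F$. As usual, we assume that the minimizers below exist and that suprema are measurable.

## 4 Multiply Robust Estimation

Fix base models $\mathbf h=(h_1,\dots,h_M)$ in $\mathcal F$ and a convex set $\mathcal B\subseteq\mathbb R^M$ with $\beta^\top\mathbf h\in\mathcal F_I$ for all $\beta\in\mathcal B$. Given a radius $\nu'$, the two stages are

$$
\widehat\beta\in\operatorname*{argmin}_{\beta\in\mathcal B}P_n\ell_{\beta^\top\mathbf h},
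\qquad
\widehat f\in\operatorname*{argmin}_{f\in\mathcal F_I:\ \|f-\widehat\beta^\top\mathbf h\|_{\mathcal F}\le\nu'}P_n(\widehat w\,\ell_f).
$$

The original theorem also writes the second stage in penalized form, with the penalty chosen to match this constraint. The population targets are

$$
\beta^*\in\operatorname*{argmin}_{\beta\in\mathcal B}R_P[\beta^\top\mathbf h],
\qquad
f^*\in\operatorname*{argmin}_{f\in\mathcal F_I:\ \|f\|_{\mathcal F}\le\nu_q}R_Q[f].
$$

## 5 Theoretical Analysis

Define the random vectors

$$
Z=\mathbf h(X),\qquad U=\ell'(Y,Z^\top\beta^*)\,Z,\qquad V=\ell''(Y,Z^\top\beta^*)^{1/2}Z,
$$

and their second moments $\Sigma=P(ZZ^\top)$, $G=P(UU^\top)$ and $H=P(VV^\top)$. Let $M_{\rm eff}=\operatorname{tr}(H^{-1}G)$ and $M_F=\max_m\|h_m\|_{\mathcal F}$. The hypotheses are those of Wilkins-Reeves et al.

**Assumption 5.1 (Regularity Conditions).** For all $y$:

$$|\ell(y,\varrho)|\le L,\quad|\ell(y,\varrho)-\ell(y,\varrho')|\le L|\varrho-\varrho'|\quad\text{for }\varrho,\varrho'\in I,\tag{1}$$

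$$|\ell'''(y,\varrho)|\le\ell''(y,\varrho)\quad\text{for }\varrho\in\mathbb R,\tag{2}$$

$$\text{the coordinates of }Z,\ U,\ V\text{ are sub-Gaussian},\tag{3}$$

$$\Sigma\preceq\rho H,\qquad\lambda:=\lambda_{\min}(H)>0,\qquad w\le\eta.\tag{4}$$

**Remark 5.2.** The original condition (1) does not specify the range of $\varrho$. If that range were all of $\mathbb R$, the bounded convex loss would be constant in $\varrho$, contradicting $\lambda>0$, and the theorem would be vacuous. We therefore impose (1) only on the range of the predictions.

The original also leaves the constants in (3) unnamed. We record their scale by $\sigma^2=\max(P\|U\|^2,P\|V\|^2)$. We record their shape by a number $K\ge1$ such that

$$
P\exp\!\left(\frac{(v^\top W)^2}{K^2\,P(v^\top W)^2}\right)\le e\qquad\text{for }W\in\{Z,U,V\},\ v\in\mathbb R^M,\tag{5}
$$

where $0/0=0$. This is not an additional hypothesis. Such a $K$ exists by (3), because the sub-Gaussian and $L^2$ norms are equivalent on a finite-dimensional space of sub-Gaussian variables.

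For $\delta\in(0,1)$, set

$$
t=\log(e/\delta),\quad\kappa=384K^5,\quad D=16K^4\big(\sqrt L+L\sqrt\rho\big),\quad n_0=\kappa^2(M+\rho M_{\rm eff})\,t.
$$

**Theorem 5.3 (Generalization Bound).** *Under Assumption 5.1, let $C\ge\kappa\sigma(1+D\sqrt{1+\rho})$ and*

$$
\nu'=\|\beta^{*\top}\mathbf h-f^*\|_{\mathcal F}+C\,\frac{M_F}{\lambda}\sqrt{\frac{M\log(e/\delta)}{n}}.\tag{6}
$$

*Then for every $n\ge1$, with probability at least $1-2\delta$,*

$$
R_Q[\widehat f]\le R_Q[f^*]+2L\frac{\|\widehat w-w\|_1}{n}+2\eta L\left(\frac{2\nu'\sqrt{\operatorname{tr}\mathbf K}}{n}+3\sqrt{\frac{\log(1/\delta)}{2n}}\right).\tag{7}
$$

*When $n\ge n_0$, it suffices that $C\ge\kappa\sqrt{\lambda M_{\rm eff}}$.*

**Remark 5.4 (Comparison with the original bound).** The radius (6) is the one in the original theorem. That theorem requires $n\ge M_{\rm eff}M\log(eM/\delta)$. Its bound has $\log(2/\delta)$ in place of $\log(1/\delta)$, and it has the further nonnegative term $2\eta L\|\widehat\beta^\top\mathbf h(\mathbf X)\|_2/n$. Thus (7) implies it.

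The original appendix ends with a different radius, in which $C$ is replaced by $C\sqrt{M_{\rm eff}}$. The same substitution in Theorem 5.3 covers that version. In particular, it holds with $C\ge\kappa\sqrt\lambda$ once $n\ge n_0$.

**Remark 5.5 (The constant in the radius).** The original statement calls $C$ universal. Ours depends on $L$, $\rho$ and the sub-Gaussian constants $K$ and $\sigma$, and $\sigma$ can grow with $M$. We do not prove the statement with an absolute numerical $C$, because it is false. Appendix B shows that the original bound can fail for all large $n$ whenever $C\le\sqrt{\lambda M_{\rm eff}}/40$, even with $K=2$. The last condition in Theorem 5.3 is therefore sharp up to a factor depending only on $K$.

**Remark 5.6 (Unconstrained first stage).** For $n\ge n_0$, the proof does not use (1) in the first stage. It only needs $R_P[\beta^\top\mathbf h]$ to be finite on $\mathcal B$. In this range the first-stage predictions may leave $I$, and $\mathcal B=\mathbb R^M$ is allowed.

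## 6 Conclusion and Future Work

One deviation lemma controls both stages of the multiply robust estimator. The argument also gives the first-stage rate at a sample size of order $(M+\rho M_{\rm eff})\log(e/\delta)$, with sub-Gaussianity required only at the optimum. We have not optimized the factor $384K^5$. We also leave open how far the factor $1+D\sqrt{1+\rho}$, used only for $n<n_0$, can be reduced.

## A Proofs of Theorem 5.3 and Supporting Lemmas

We use the inequality of McDiarmid (1989) in the following form. Let $F$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable is changed. Then for all $\theta>0$,

$$
\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2\sum_ic_i^2/8}.\tag{8}
$$

Consequently $F\le\mathbb EF+\big(\tfrac12\log(1/\delta)\sum_ic_i^2\big)^{1/2}$ with probability at least $1-\delta$.

### A.1 Supporting Lemmas

**Lemma A.1 (Lipschitz Functions of Linear Forms).** *Let $W$ be a Hilbert-space-valued function of an observation, and let $J$ be a subset of the unit ball containing $0$. Let $(g_v)_{v\in J}$ be real functions with $g_0=0$ and $|g_v-g_{v'}|\le|\langle v-v',W\rangle|$ pointwise. Put*

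$$
A=\sup_{v\in J}(P-P_n)g_v,\qquad S=\Big(\sum_i\|W(O_i)\|^2\Big)^{1/2}.
$$

*(a) If $|g_v-g_{v'}|\le b$ for all $v,v'$, then $A\le2S/n+3b\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

*(b) If $Pe^{\|W\|^2/b^2}\le e$ and $n\ge t$, then $A\le6b\sqrt{t/n}$ with probability at least $1-\delta/3$.*

*Proof.* Take independent uniform signs $\epsilon_i$ and an independent copy $(O_i')$ of the sample. Let $T=\sup_v\sum_i\epsilon_ig_v(O_i)$. For convex nondecreasing $\Psi$, Jensen's inequality and symmetry give

$$
\mathbb E\Psi(nA)\le\mathbb E\Psi\Big(\sup_v\sum_i\epsilon_i\big(g_v(O_i')-g_v(O_i)\big)\Big)\le\mathbb E\Psi(2T).\tag{9}
$$

Let $a_v$ be the sum in $T$ with its $i$th term omitted. Averaging over $\epsilon_i$ gives

$$
\mathbb E_{\epsilon_i}T=\tfrac12\sup_{v,v'}\big\{a_v+a_{v'}+|g_v(O_i)-g_{v'}(O_i)|\big\}.\tag{10}
$$

Whatever the $a_v$ are, this does not decrease when $g_v(O_i)$ is replaced by $\langle v,W(O_i)\rangle$. Replacing the terms one at a time yields

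$$
\mathbb E_\epsilon T\le\mathbb E_\epsilon\Big\|\sum_i\epsilon_iW(O_i)\Big\|\le S.\tag{11}
$$

(a) By (9), $F=nA-2\mathbb E_\epsilon T$ has mean at most $0$. Changing $O_i$ moves $nA$ by at most $2b$, since $|g_v|\le b$. By (10), it moves $2\mathbb E_\epsilon T$ by at most $b$. Apply McDiarmid's inequality with $c_i=3b$, and then (11).

(b) The case $b=0$ is trivial, so let $\theta=\sqrt{t/n}/(2b)$. Flipping $\epsilon_i$ moves $T$ by at most $2\|W(O_i)\|$. By (9), then (8) applied to the signs, and (11),

$$
\mathbb Ee^{\theta nA}\le\mathbb Ee^{2\theta S+2\theta^2S^2}\le e^{1/2}\,\mathbb Ee^{4\theta^2S^2}=e^{1/2}\big(Pe^{(t/n)\|W\|^2/b^2}\big)^n\le e^{1/2+t}.
$$

The last step is Jensen's inequality, using $t\le n$. Markov's inequality gives $\mathbb P(\theta nA>3t)\le e^{1/2-2t}\le\delta/3$. ∎

The next lemma treats the first stage. Write $\|u\|_H^2=u^\top Hu$.

**Lemma A.2 (Accuracy of the Linear Combination).** *Under Assumption 5.1:*

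*(a) If $n\ge n_0$, then $\|\widehat\beta-\beta^*\|_H\le\kappa\sqrt{M_{\rm eff}\,t/n}$ with probability at least $1-\delta$.*

*(b) Every $\beta\in\mathcal B$ satisfies $\|\beta-\beta^*\|_H\le D$.*

### A.2 Proof of Lemma A.2

Replace $Z$ by $H^{-1/2}Z$ and $\beta$ by $H^{1/2}\beta$. This preserves $K$, $\rho$ and $M_{\rm eff}$, and makes $H$ the identity. Now $P\|U\|^2=M_{\rm eff}$, $P\|V\|^2=M$ and $P\|Z\|^2\le\rho M$.

For a unit vector $v$, (5) and $e^x\ge1+x^2/2$ for $x\ge0$ give $P(v^\top V)^4\le4K^4$. Hölder's inequality gives $1\le(P|v^\top V|)^2\,P(v^\top V)^4$. Together with $\Sigma\preceq\rho H$, this shows that for all $u$,

$$
P|u^\top V|\ge\frac{\|u\|}{2K^2},\qquad P|u^\top Z|\le\sqrt\rho\,\|u\|.\tag{12}
$$

**The key inequality.** Condition (2) implies $\ell''(y,z+x)\ge e^{-|x|}\ell''(y,z)$. Integrating, and using $e^{-|x|}\le1/(1+|x|)$,

$$
\big(\ell'(y,z+x)-\ell'(y,z)\big)x\ge\ell''(y,z)\,|x|\big(1-e^{-|x|}\big)\ge\frac{\ell''(y,z)\,x^2}{1+|x|}.\tag{13}
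$$

Define $\Gamma_u=\ell'\big(Y,Z^\top(\beta^*+u)\big)\,u^\top Z-u^\top U$. With $z=Z^\top\beta^*$ and $x=u^\top Z$, inequality (13) reads $(u^\top V)^2\le\Gamma_u\,(1+|u^\top Z|)$. For $\mu=P_n$ or $\mu=P$, Cauchy–Schwarz therefore gives

$$
\big(\mu|u^\top V|\big)^2\le(\mu\Gamma_u)\big(1+\mu|u^\top Z|\big).\tag{14}
$$

Also, optimality of $\beta^*$ gives $P(u^\top U)\ge0$ whenever $\beta^*+u\in\mathcal B$. Differentiation under $P$ is valid here because the difference quotients of a convex function are monotone.

**Part (a).** Let $W\in\{U,V,Z\}$. The ratio $\|W\|^2/P\|W\|^2$ is a convex combination of the coordinate ratios $W_m^2/PW_m^2$. By (5) and convexity of the exponential, Lemma A.1(b) applies to $W$ with any $b\ge K(P\|W\|^2)^{1/2}$.

Put $\varepsilon=6K\sqrt{t/n}$. The condition $n\ge n_0$ says that

$$
\varepsilon\sqrt{M+\rho M_{\rm eff}}\le\frac1{64K^4}.\tag{15}
$$

Apply Lemma A.1(b) on the unit ball to the three families $v^\top U$, $|v^\top V|$ and $-|v^\top Z|$. By homogeneity, (12) and (15), with probability at least $1-\delta$ every $u$ satisfies

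$$
(P-P_n)(u^\top U)\le\varepsilon\sqrt{M_{\rm eff}}\,\|u\|,\qquad
P_n|u^\top V|\ge\frac{\|u\|}{4K^2},\qquad
P_n|u^\top Z|\le2\sqrt\rho\,\|u\|.
$$

Take $u=\widehat\beta-\beta^*$. Optimality of $\widehat\beta$ gives $P_n\big(\ell'(Y,Z^\top\widehat\beta)\,u^\top Z\big)\le0$. Hence

$$
P_n\Gamma_u\le-P_n(u^\top U)\le(P-P_n)(u^\top U).
$$

Substituting into (14) with $\mu=P_n$, and using (15) again,

$$
\|u\|^2\le16K^4\varepsilon\sqrt{M_{\rm eff}}\,\|u\|\big(1+2\sqrt\rho\,\|u\|\big)\le16K^4\varepsilon\sqrt{M_{\rm eff}}\,\|u\|+\tfrac12\|u\|^2.
$$

Thus $\|u\|\le32K^4\varepsilon\sqrt{M_{\rm eff}}\le\kappa\sqrt{M_{\rm eff}\,t/n}$.

**Part (b).** Take $u=(\beta-\beta^*)/2$. By convexity and (1), the first term of $\Gamma_u$ is at most $\ell(Y,Z^\top\beta)-\ell(Y,Z^\top(\beta^*+u))\le2L$. Hence $P\Gamma_u\le2L$. Now (12) and (14) with $\mu=P$ give $\|u\|^2\le8K^4L(1+\sqrt\rho\,\|u\|)$. It follows that $\|u\|\le\sqrt{8K^4L}+8K^4L\sqrt\rho\le D/2$. ∎

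### A.3 Proof of Theorem 5.3

**The target is feasible.** If $n\ge n_0$, use Lemma A.2(a). Otherwise use Lemma A.2(b) and $D\le D\sqrt{n_0/n}$. We have $\lambda M_{\rm eff}\le\operatorname{tr}G\le\sigma^2$ and $\lambda M\le\operatorname{tr}H\le\sigma^2$. So in either case the condition on $C$ gives $\|\widehat\beta-\beta^*\|_H\le C\sqrt{t/(\lambda n)}$ with probability at least $1-\delta$. On this event,

$$
\|(\widehat\beta-\beta^*)^\top\mathbf h\|_{\mathcal F}\le M_F\|\widehat\beta-\beta^*\|_1\le M_F\sqrt{M/\lambda}\,\|\widehat\beta-\beta^*\|_H\le C\frac{M_F}{\lambda}\sqrt{\frac{Mt}{n}}.
$$

By (6), $f^*$ is then feasible in the second stage. Writing $d=\ell_{\widehat f}-\ell_{f^*}$, we obtain

$$
P_n(\widehat w\,d)\le0,\qquad\|\widehat f-f^*\|_{\mathcal F}\le2\nu'.\tag{16}
$$

**Deviation on a fixed ball.** Neither $f^*$ nor $\nu'$ depends on the sample. We may therefore apply Lemma A.1(a) with

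$$
J=\{v:\|v\|_{\mathcal F}\le1,\ f^*+2\nu'v\in\mathcal F_I\},\qquad g_v=w\,(\ell_{f^*+2\nu'v}-\ell_{f^*}).
$$

By (1) and the reproducing property, its hypotheses hold with $W=2\eta L\nu'\,k(X,\cdot)$ and $b=2\eta L$. Here $S=2\eta L\nu'\sqrt{\operatorname{tr}\mathbf K}$. So with probability at least $1-\delta$, the supremum $A$ is at most the last term of (7).

Both events hold with probability at least $1-2\delta$. On their intersection, (16) shows that $wd$ is one of the functions $g_v$. Since $|d|\le2L$,

$$
R_Q[\widehat f]-R_Q[f^*]=(P-P_n)(wd)+P_n\big((w-\widehat w)d\big)+P_n(\widehat w\,d)\le A+2L\frac{\|\widehat w-w\|_1}{n}.
$$

This proves (7). ∎

## B The Constant in the Radius Cannot Be Absolute

**Proposition B.1.** *Let $M$ be odd, $\tau\ge1$ and $\delta=0.01$. There is a covariate shift problem satisfying Assumption 5.1 with*

$$
K=\eta=2,\qquad L=2\tau,\qquad\rho=1000,\qquad\lambda=\tau/1000,\qquad\sigma=\sqrt{\lambda M_{\rm eff}}=\tau\sqrt M,
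$$

*that has the following property. Take $\widehat w=w$, $\nu_q=1/n$ and $0\le C\le\sigma/40$. For all large $n$, the original bound described in Remark 5.4 fails with probability greater than $2\delta$.*

Taking $\tau=1$ and $M\to\infty$ shows that the dependence on $\sigma$ is needed even when $K$, $L$, $\rho$, $\lambda$ and $\eta$ are fixed. Taking $\tau\to\infty$ also rules out an absolute constant for the radius with $C\sqrt{M_{\rm eff}}$.

*Proof.* **Construction.** Under $P$, let $X=(Y,Z)$ be uniform on $\{\pm1\}\times\{\pm1\}^M$, and let $\mathbf h(X)=Z$. Let $Q$ be $P$ conditioned on $Y=-\operatorname{sign}(\mathbf 1^\top Z)$. Let $\mathcal F$ consist of the functions $a^\top\mathbf h$, with squared norm $\|a\|^2+(\mathbf 1^\top a)^2$. With $\gamma=10^{-3}$, set

$$
\ell(y,\varrho)=\tau(\gamma\varrho^2/2-y\varrho),\qquad I=[-1,1],\qquad\mathcal B=[0,1/(2M)]^M.
$$

Then $\beta^*=0$, $H=\tau\gamma\,\mathrm{Id}$, $G=\tau^2\,\mathrm{Id}$, $M_F=\sqrt2$ and $k(x,x)\le M$. For a unit vector $v$, integrating $Pe^{s\,v^\top Z}\le e^{s^2/2}$ over $s\sim N(0,1/2)$ gives $Pe^{(v^\top Z)^2/4}\le\sqrt2$. So (5) holds with $K=2$. For large $n$, both balls in Section 4 lie entirely in $\mathcal F_I$.

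**First stage.** The vector $\gamma\sqrt n\,\widehat\beta$ minimizes

$$
\tfrac12v^\top P_n(ZZ^\top)v-\sqrt n\,v^\top P_n(YZ)
$$

over a cube that increases to the nonnegative orthant. The minimizer over the orthant is continuous in the coefficients wherever the matrix is positive definite. By the law of large numbers and the central limit theorem, $\gamma\sqrt n\,\mathbf 1^\top\widehat\beta$ therefore converges in law to $\zeta=\sum_m\max(\xi_m,0)$, where $\xi$ is standard Gaussian.

We have $\mathbb E\zeta=M/\sqrt{2\pi}$ and $\mathbb E\zeta^2\le M^2/2$. The Paley–Zygmund inequality gives

$$
\mathbb P(\zeta>\mathbb E\zeta/2)\ge\frac{(\mathbb E\zeta)^2}{4\,\mathbb E\zeta^2}\ge\frac1{4\pi}.
$$

Hence the event $\gamma\sqrt n\,\mathbf 1^\top\widehat\beta>0.19M$ has probability at least $0.07$ for large $n$.

**Second stage.** Write $\widehat f=a^\top\mathbf h$. The constraint gives $\mathbf 1^\top a\ge\mathbf 1^\top\widehat\beta-\nu'$, and (6) gives

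$$
\gamma\sqrt n\,\nu'\le\gamma+M\sqrt{2t}/40\le0.09M.
$$

On the event above, therefore, $\sqrt n\,\mathbf 1^\top a\ge100M$. Hölder's inequality and $P(\mathbf 1^\top Z)^4\le3M^2$ give $P|\mathbf 1^\top Z|\ge\sqrt{M/3}$. Since $Z$ is still uniform under $Q$, symmetry of the coordinates gives

$$
R_Q[\widehat f]\ge\tau\,P\big(\operatorname{sign}(\mathbf 1^\top Z)\,a^\top Z\big)=\tau\,\frac{\mathbf 1^\top a}{M}\,P|\mathbf 1^\top Z|>\frac{57\tau}{\sqrt n}.
$$

On the other hand, $R_Q[f^*]\le R_Q[0]=0$. The error terms of the original bound sum to

$$
24\tau\sqrt{\frac{\log200}{2n}}+O_P(1/n),
$$

which is less than $40\tau/\sqrt n$ with probability tending to one. So for large $n$ the bound fails with probability at least $0.06>2\delta$. ∎
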